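# The Curious Case of the Two-Armed Path-Star Task: Two RASP Layers Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

In the path-star task, a language model reads the shuffled edges of a star with $D$ arms of length $M$ and must generate the arm that ends in a given target. Frydenlund (2024) gave RASP programs with $O(M)$ causal or $O(\log M)$ non-causal layers, conjectured that $O(1)$ layers cannot suffice, and asked why difficulty grows with $D$.

We disprove the conjecture for $D=2$. A causal RASP program with two layers, two heads per layer and $O(\log M)$-bit values solves the task for every $M$ and every edge order. It reads the answer from the parity of a count of inversions in the prompt.

We then find the limits of this shortcut. A causal model that is correct on all edge orders needs $\Omega(M)$ bits of attention bandwidth to handle two arms with one layer. It needs $M^{\Omega(1)}$ bits to handle three or more arms at any constant depth. Further, if logarithmic space is not contained in non-uniform $\mathsf{TC}^0$, then for $D\ge3$ no constant-depth, polynomial-size, log-precision transformer beats chance on random instances by an inverse polynomial for all large $M$.

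## 1 Introduction

The path-star task was introduced as a minimal test of planning in language models (Bachmann and Nagarajan, 2024). To choose its first step, a model apparently has to follow an arm from one end to the other. Longer arms should then demand deeper models, and long two-armed stars are used as hard cases (Hu et al., 2025). We show that with two arms nothing has to be followed, and that a third arm changes this. We set up the task and models here, before giving the results in Sec. 2.

### 1.1 The path-star task

We use the formulation of Frydenlund (2024). A graph $G$ has a start node $s$ and $D$ arms, each a path of $M\ge2$ nodes counting $s$. The neighbours of $s$ are *leading* nodes and the ends of the arms are *final* nodes. A node that is neither $s$ nor final is *inner*. Nodes carry distinct labels from $V=\{1,\dots,|V|\}$. Throughout, $D(M-1)<|V|\le M^{O(1)}$.

An edge is written `u v |`, where the *parent* $u$ is nearer to $s$ than the *child* $v$. The edges may be listed in any order. The question $Q$ is `/ s t =`, where the target $t$ is a final node. The prompt is BOS followed by $[G,Q]$ or $[Q,G]$.

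The answer is the arm $R_t=(r_1,\dots,r_M)$ from $r_1=s$ to $r_M=t$, followed by EOS. We write $l_t=r_2$ for its leading node. In a *random instance*, the labels, edge order and target are uniform.

Each node after $l_t$ can be found by looking up the child of the previous node. This is the *Clever Hans cheat* of Bachmann and Nagarajan (2024). For an autoregressive model, the difficulty thus lies in $l_t$.

### 1.2 Models and depth

Models may depend on $D$, $M$, $|V|$ and the placement of $Q$, so the role of each position is known. We use one model for constructions and two for lower bounds.

**RASP** (Weiss et al., 2021; Zhou et al., 2024). At position $i$, a causal head selects the positions $j\le i$ whose key satisfies a predicate with the query of $i$. It returns their number and the sums (equivalently, means) of a constant number of values over them. A layer runs its heads in parallel. Arbitrary position-wise maps are allowed before and after each layer. We restrict values to $O(\log M)$ bits, since otherwise the whole graph could be packed into one number.

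**Causal models of bandwidth $B$.** Position $i$, holding token $x_i$, starts in state $h_i^0=(i,x_i)$. Layer $\ell=1,\dots,L$ computes

$$h_i^\ell=F_\ell\Big(h_i^{\ell-1},\ \sum_{j\le i}\phi_\ell(h_i^{\ell-1},h_j^{\ell-1})\Big).$$

The next token is a function of $h_i^L$. The maps are arbitrary, but the sum lies in an abelian group of order at most $2^B$, where $B$ is a positive integer.

Causal RASP with $H$ heads has $B=O(H\log M)$. A softmax decoder with $H$ heads of dimension $d$ has $B=O(Hd(p+\log M))$ when the terms of its attention numerators and normalizers are rounded to $p$-bit fixed point.

**Shallow models.** A family of functions indexed by $M$ is *shallow* if it has threshold circuits of constant depth and size $M^{O(1)}$. This is non-uniform $\mathsf{TC}^0$. It covers constant-depth, polynomial-size, log-precision transformers with ordinary feed-forward layers, masked or not (Merrill and Sabharwal, 2023; Li et al., 2024). It also covers RASP programs with a constant number of operations, since their maps and predicates are polynomial-size tables.

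A gap is *noticeable* if it is at least $M^{-c}$ for some constant $c$ and all large $M$. Our lower bounds for shallow models assume

$$\mathsf{LOGSPACE}\not\subseteq\text{non-uniform }\mathsf{TC}^0. \tag{H}$$

### 1.3 Earlier solutions: the constant-depth conjecture

For shuffled edges, Frydenlund (2024) gave a causal program with $O(M)$ layers, which needs $Q$ before $G$, and a non-causal program with $O(\log M)$ layers. He reached constant depth only when each arm is listed contiguously and in order. His Sec. 4 conjectures that no $O(1)$-layer algorithm exists for shuffled edges. His Sec. 3 asks why the task gets harder with $D$ although none of the programs depends on $D$.

Related constructions share the doubling idea of the logarithmic program. They include those for $k$-hop induction (Sanford et al., 2024a), connectivity (Merrill and Sabharwal, 2025) and look-ahead in graph search (Ma and Sojoudi, 2026). Constant depth is possible for several graph tasks at linear width (Yehudai et al., 2025).

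On the negative side, Hu et al. (2025) embedded parity in the path-star task. This is an obstacle to learning, but it does not exclude constant depth. Connectivity of undirected unions of cycles is complete for logarithmic space (Cook and McKenzie, 1987), as is ordering two vertices of a directed path (Etessami, 1997). Chen et al. (2024) proved unconditional lower bounds for multi-layer decoders on a purpose-built composition task. All of this makes the conjecture plausible for every $D\ge2$.

## 2 Methods and Results

We first solve the two-armed task. We then try, in turn, to remove a layer, add an arm, drop the orientation of the edges, and drop autoregression. Table 1 lists the outcomes.

| Setting | Outcome | Instances | Needs (H) |
|---|---|---|---|
| $D=2$, causal, 2 layers | solved with $B=O(\log M)$ | all | no |
| $D=2$, causal, 1 layer | $B\ge M-2$ | worst case | no |
| $D\ge3$, causal, $L$ layers | $B>M^{1/2^L}/(40\cdot2^L)$ | worst case | no |
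| $D\ge3$, shallow | no noticeable gain over chance | random | yes |
| $D=2$, unoriented edges, shallow | no noticeable gain over chance | random | yes |
| $D=2$, whole arm at once, shallow | no noticeable success rate | random | yes |

*Table 1: Results for shuffled edges. Each holds for both placements of $Q$.*

### 2.1 Two arms: counting inversions

Give each parent token $x$ in $G$ the key $2x$, and each child token $x$ the key $2x+1$. Give the token $t$ in $Q$ the key $2t$. Let $K$ be the sequence of these keys in prompt order, and let

$$\operatorname{inv}(K)=|\{(i,j): i<j,\ K_i>K_j\}|.$$

Number the arms by the order in which their edges out of $s$ are listed.

**Lemma 1.** *For $D=2$, the target ends the first arm if and only if $\operatorname{inv}(K)$ is odd.*

For example, `4 5 | 1 2 | 2 3 | 1 4 | / 1 3 =` gives $K=(8,11,2,5,4,7,2,9,6)$. There are 19 inversions, so $l_t=2$. With target 5 there are 16, so $l_t=4$.

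*Proof.* Cut $K$ into blocks: one of length two for each edge, and the singleton $(2t)$. The only repeated key is $2s$. Swapping adjacent blocks with no common key reverses two or four pairs of distinct keys, so it preserves the parity of $\operatorname{inv}(K)$. We may therefore reorder the blocks freely, provided the two edges out of $s$ keep their relative order.

List the first arm from $s$ outwards, then the second, and put $(2t)$ directly after the edge entering $t$. Every inner node $x$, and also $x=t$, now appears as an adjacent couple $(2x+1,2x)$. Any other key is above both members of the couple or below both. Deleting a couple thus removes an odd number of inversions.

There are $2(M-2)+1$ couples, so deleting all of them flips the parity. Let $t'$ be the other final node. If $t$ ends the first arm, what remains is $(2s,2s,2t'+1)$, with zero or two inversions. Otherwise it is $(2s,2t'+1,2s)$, with exactly one. ∎

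A classical fact lies behind the lemma: the sign of a permutation can be read from either its cycles or its inversions. If we delete $s$ and join the final nodes back to the leading nodes, the correct pairing gives two cycles and the wrong pairing gives one.

Inversions suit a causal mask. Each token counts the larger keys before it, and the next layer adds up the counts.

**Theorem 2.** *Let $D=2$. For every $M$ and either placement of $Q$, a causal RASP program with two layers, two heads per layer and $O(\log M)$-bit values generates $R_t$ and EOS autoregressively on every instance.*

*With unrestricted position-wise maps, it can be realized by a two-layer softmax decoder in either of two ways:*

- *with two heads per layer, constant dimension and $O(\log M)$-bit floating-point numbers;*
- *with $O(\log M)$ heads of constant dimension and $O(\log M)$-bit fixed-point numbers.*

The program and proof are in Appx. A. **With two arms, choosing the right arm takes no more layers than the Clever Hans cheat itself.** This lowers the $O(M)$ causal depth of Frydenlund (2024) to two and disproves the conjecture for $D=2$.

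### 2.2 Removing a layer

Two layers are optimal at any bandwidth below $M-2$ (Appx. B).

**Proposition 3.** *For $D=2$, a one-layer causal model that predicts $l_t$ on every instance has $B\ge M-2$.*

### 2.3 Adding an arm

#### 2.3.1 What survives: the sign of the matching

To see what inversions reveal for larger $D$, follow $G$ by a list $t_1,\dots,t_D$ of all its final nodes. Define the *matching* $\pi\in S_D$ by letting arm $i$ end in $t_{\pi(i)}$. Let $\mu_\pi$ be the uniform distribution on such inputs with matching $\pi$.

**Theorem 4.** *Let $D=D(M)\ge3$.*

*(a) A two-layer causal RASP program with one head per layer computes $\operatorname{sgn}\pi$ on every input.*

*(b) Assume (H), and for each $M$ choose $\pi,\pi'\in S_D$ of the same sign. No shallow test has a noticeable gap between its acceptance probabilities under $\mu_\pi$ and $\mu_{\pi'}$.*

*(c) Assume (H). No shallow model predicts $l_t$ on random instances with accuracy noticeably above $1/D$.*

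The proof is in Appx. C. **Under (H), the sign is all that a shallow model can detect about the matching.** With two arms the sign determines the matching. With three or more, it says nothing about any single arm.

One might expect a threshold at five arms, since transformers multiply elements of solvable groups such as $S_3$ and $S_4$ in constant depth (Liu et al., 2023). Those shortcuts receive the factors in order. Shuffling hides the order, and then two factors that fail to commute already cause hardness.

#### 2.3.2 Dropping the assumption for causal models

The conjecture concerns programs that work for every edge order. For causal models, the gap between two and three arms then needs no hypothesis (Appx. D).

**Theorem 5.** *Let $D\ge3$ and $L\ge1$. An $L$-layer causal model that predicts $l_t$ on every instance satisfies $40\cdot2^L B>M^{1/2^L}$.*

By Theorems 2 and 5, causal models of constant depth and polylogarithmic bandwidth can solve all instances with $D\ge2$ arms exactly when $D=2$.

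### 2.4 Changing the representation or the parameterization

We return to two arms. Lemma 1 uses the convention that a parent is written before its child. Theorem 2 also uses the nodes generated so far. Under (H), both are needed (Appx. C).

**Theorem 6.** *Assume (H), let $D=2$, and consider random instances.*

*(a) If the two nodes of each edge are written in independent uniform order, no shallow model predicts $l_t$ with accuracy noticeably above $1/2$.*

*(b) With the usual oriented edges, no shallow model maps the prompt to the whole of $R_t$ with noticeable probability.*

Part (b) covers constant-depth non-autoregressive transformers of polynomial size and logarithmic precision, even when they are iterated a constant number of times.

## 3 Conclusion

The constant-depth conjecture is false for two arms. For three or more arms it holds unconditionally for causal models of polylogarithmic bandwidth, and under (H) for all shallow models. The depth needed for the task therefore does depend on $D$, although the known traversal programs do not.

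Frydenlund (2024) suggested sensitivity as a cause of the task's difficulty. For two arms, Lemma 1 reduces the choice of $l_t$ to a parity of pairwise comparisons, and Hu et al. (2025) give a reduction in the other direction. Failure on long two-armed stars may thus reflect the difficulty of learning parity, and success need not show that a model follows paths. A benchmark meant to require growing depth should use three arms or unoriented edges.

Encoder-only models performed best in Frydenlund's experiments, including with one-step inference. For long two-armed stars, under (H), required depth ranks the models the other way. Autoregressive generation takes two layers, while one-step generation is not shallow.

## 4 Limitations

Our results concern representation. We ran no experiments and do not claim that training finds the inversion program. The lower bounds are uninformative at the experimental length $M=5$, and they do not explain differences among $D=3,4,5$.

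As usual in RASP, position-wise arithmetic is free. Ours includes division, remainders and a square root, and we do not claim that constant-size ReLU layers perform it.

Theorem 5 is a worst-case bound. At polylogarithmic bandwidth it forces only about $\log_2\log_2 M$ layers, and we do not claim that this is tight.

## A RASP: Proof of Theorem 2

### A.1 The program

We use the causal primitives of Frydenlund (2024), whose `kqv` returns a truncated mean. Special tokens have ids above $|V|$.

The full sequence length `T` and the 0/1 masks `is_parent`, `is_child`, `is_t` and `is_last` depend only on the layout. The first two masks mark tokens of $G$, the third marks $t$ in $Q$, and the fourth marks the last prompt position. The array `src` points to the previous position, except at the last prompt position, where it points to $s$ in $Q$.

```python
def total(k, q, v):    # exact sum of v >= 0 over matching positions
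    n = sel_width(select(k, q, equals))
    return ceil(kqv(k, q, T * v, equals) * n / T)

def two_arms(x):
    idx = indices(x)
    key = (2 * x + is_child) * (is_parent + is_child + is_t)

    # layer 1, head 1: count the earlier keys that are larger
    larger = sel_width(select(key, key, greater)) * (key > 0)
    # layer 1, head 2: copy a token
    prev = kqv(idx, src, x, equals)

    # layer 2, head 1: add up the counts
    inv = total(0 * x, 0 * x, larger)
    # layer 2, head 2: find the children of the current token
    u, e = prev * is_child, idx * (len(V) + 1) + x
    n = sel_width(select(u, x, equals))
    e1, e2 = total(u, x, e), total(u, x, e * e)

    # position-wise read-out
    gap = isqrt(n * e2 - e1 * e1)
    pick = (e1 + where(inv % 2, -gap, gap)) // maximum(n, 1)
    out = where(n == 0, full(x, EOS), pick % (len(V) + 1))
    return where(is_last, prev, out)
```

The helper `total` is exact because truncation loses less than $n/T\le1$ before the ceiling is taken.

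At the last prompt position the output is $s$. At the position of any $r_j$, all keyed tokens lie in the past and unkeyed tokens have key 0, so `inv` equals $\operatorname{inv}(K)$. The last head selects exactly the child tokens whose parent is $r_j$. The code `e` of such a token records its position and its label. There are three cases.

- If $j=M$, nothing is selected and the output is EOS.
- If $1<j<M$, one token is selected. Then `gap` is 0 and the output is its label, $r_{j+1}$.
- If $j=1$, the two leading nodes are selected, with codes $e<e'$. Then `gap` is $e'-e$, so `pick` is $e$ when `inv` is odd and $e'$ otherwise. The output is $l_t$ by Lemma 1.

All values are bounded by $M^{O(1)}$.

### A.2 Softmax heads

Let $W\ge1$ bound the values being summed, and let $\lambda=M^{O(1)}$ be a power of two with $\lambda\ge8TW$. For an integer query $q$ and key $k$, use the scores

$$-\lambda(q-k)^2\quad\text{to select }k=q,\qquad\qquad -\lambda^{2q+1}\cdot\lambda^{-2k}\quad\text{to select }k>q.$$

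These are inner products of position-wise features, of dimension three and one respectively. Selected positions score in $[-1/\lambda,0]$ and all others score at most $-\lambda$. Each exponentiated score $w_j$ is therefore within $1/\lambda$ of the indicator of selection.

Following Weiss et al. (2021), we reserve BOS for normalization, as no output of the program needs its value. Give BOS the zero key vector and the value $(1,0,0)$. Give every other position the value $(0,1,v_j)$. The head returns

$$\frac1Z\Big(1,\ \sum_j w_j,\ \sum_j w_jv_j\Big),\qquad 1\le Z\le T.$$

Dividing by the first coordinate gives the count and the sums to within $TW/\lambda\le1/8$. Rounding then recovers them exactly. It still does so after sufficiently small inverse-polynomial errors in the weights and outputs, so $O(\log M)$ bits of precision suffice.

The features $\lambda^{2q+1}$ and $\lambda^{-2k}$ are powers of two with $O(\log M)$-bit exponents. This gives the floating-point realization.

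For fixed point, note that $k>q$ exactly when, for some $b\ge0$, the number $\lfloor q/2^b\rfloor$ is even and $\lfloor k/2^b\rfloor=\lfloor q/2^b\rfloor+1$. This $b$ is unique, being the highest differing bit. So we can replace the comparison head by one equality head for each $b$, and add the counts of those $b$ with $\lfloor q/2^b\rfloor$ even. ∎

## B One Layer: Proof of Proposition 3

We combine a parity gadget, as in Hu et al. (2025), with the one-way communication argument of Sanford et al. (2024b).

Let $m=M-1$, and fix distinct nodes $s$ and $a_i,b_i$ for $i\in[m]$. Reserve two slots of the edge list for each $i$. Given $y\in\{0,1\}^m$, their children are $(a_i,b_i)$ if $y_i=0$ and $(b_i,a_i)$ otherwise.

For each $k\in[m]$, fix an ordering of $[m]$ that starts with $k$. The slots of $k$ get parents $(s,s)$. The slots of any other $i$ get parents $(a_{i'},b_{i'})$, where $i'$ immediately precedes $i$. The target is the $a$-node of the last index. This is a valid instance, and $l_t=a_k$ exactly when $\sum_{i\ne k}y_i$ is even.

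The child tokens depend only on $y$, the other tokens depend only on $k$, and the initial state at $r_1$ is fixed. Hence the child tokens' contribution to the sum at $r_1$ determines $\sum_{i\ne k}y_i \bmod 2$ for every $k$. These parities determine $y$ up to complement, so $2^B\ge2^{m-1}$. ∎

## C Shallow Models: Proofs of Theorems 4 and 6

### C.1 Theorem 4(a)

Let $K$ consist of the keys of $G$ followed by $2t_1,\dots,2t_D$. Reordering these last keys as $2t_{\pi(1)},\dots,2t_{\pi(D)}$ multiplies $(-1)^{\operatorname{inv}(K)}$ by $\operatorname{sgn}\pi$.

Now move blocks as in Lemma 1 until the arms are listed in order, each followed by the singleton of its final node. No two singletons and no two edges out of $s$ need to cross, so parity is preserved. Deleting the $D(M-1)$ couples leaves $(2s,\dots,2s)$. Hence

$$\operatorname{sgn}\pi=(-1)^{\operatorname{inv}(K)+D(M-1)}.$$

The heads `larger` and `inv` compute this. ∎

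### C.2 The source of hardness

In the problem ORD, the input is the successor relation of a directed path and two distinct vertices $a,b$. The question is whether $a$ precedes $b$. Etessami (1997) proved that ORD is complete for $\mathsf{LOGSPACE}$ under quantifier-free projections, which are constant-depth reductions.

By renaming vertices and adding new ones at both ends, we can pad an instance in constant depth. We may thus assume that the path runs through $[k]$ from $1$ to $k$, with $a,b\notin\{1,k\}$. Below, $k$ is $M-1$ or $\lfloor(M-1)/2\rfloor$, so padding needs only $M$ linear in the original number of vertices.

**Lemma 7.** *Suppose that for all large $M$ there are a number $\theta$ and a distribution over threshold circuits, of uniformly bounded depth and polynomial size, with the following property. Every yes-instance on $[k]$ is accepted with probability at least $\theta+M^{-c}$, and every no-instance with probability at most $\theta$. Then (H) fails.*

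*Proof.* Sample $\lceil M^{2c+2}\rceil$ circuits and compare the accepting fraction with $\theta+M^{-c}/2$. By Hoeffding's inequality, this errs on a given instance with probability at most $e^{-M^2/2}$. There are only $2^{O(M\log M)}$ instances, so some fixed sample is correct on all of them. Thus ORD is in non-uniform $\mathsf{TC}^0$. ∎

We use a commutator gadget in the spirit of Barrington (1989). Permutations compose from right to left. Given a 3-cycle $\rho\in S_n$, choose transpositions $\alpha,\beta$ with $\alpha\beta=\rho^{-1}$, and set $\eta=\beta\alpha$. Then $\eta^{-1}\alpha\beta=(\alpha\beta)^2=\rho$, so $\alpha\beta=\eta\rho$.

Let $g_a=\alpha$ and $g_b=\beta$, and let every other $g_x$ be the identity. On the nodes $[k]\times[n]$, draw the edges

$$(x,i)\to(\operatorname{succ}(x),\,g_x(i))\qquad(x<k).$$

They form $n$ disjoint *strands* of $k$ nodes each. Strand $i$ starts at $(1,i)$. It ends at $(k,\eta(i))$ if $a$ precedes $b$, and at $(k,\eta\rho(i))$ otherwise. For any fixed labelling and edge order, the edge list is computable from the ORD instance in constant depth.

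### C.3 Theorem 4(b) and (c)

For (b), suppose a test has a noticeable gap. The even permutation $\pi^{-1}\pi'$ is a product of at most $D$ 3-cycles. By the triangle inequality, at the cost of a factor $D\le M^{O(1)}$ in the gap, we may assume that $\pi'=\pi\rho$ for a single 3-cycle $\rho$. Negating the test if necessary, we may also assume that it favours $\mu_\pi$.

Build the gadget with $n=D$, add the edges $s\to(1,i)$, and set $t_{\pi(i)}=(k,\eta(i))$. This is a path-star with $M=k+1$. Label its nodes by a uniform injection into $V$. List its edges in uniform order, subject to the edges $s\to(1,i)$ appearing in increasing order of $i$.

The matching is $\pi$ if $a$ precedes $b$, and $\pi\rho$ otherwise. Every input with that matching arises from exactly one labelling and order. The result is therefore distributed exactly as $\mu_\pi$ or $\mu_{\pi'}$, and Lemma 7 contradicts (H).

For (c), a random instance is obtained by drawing $\pi$ uniformly, sampling from $\mu_\pi$, and taking $t=t_1$. Let $p_i(\pi)$ be the probability under $\mu_\pi$ that the model outputs the leading node of arm $i$. This event is a shallow test, since $s$ is the only repeated parent and its edges can be counted.

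Let $\delta$ be the largest value of $|p_i(\pi)-p_i(\pi')|$ over all $i$ and all pairs of equal sign. Fix permutations $\pi_+$ and $\pi_-$ of each sign. For $D\ge3$ the alternating group is transitive, so $\pi^{-1}(1)$ is uniform given $\operatorname{sgn}\pi$. The accuracy is thus

$$\mathbb E_\pi\, p_{\pi^{-1}(1)}(\pi)\le\delta+\max_{\pm}\frac1D\sum_ip_i(\pi_\pm)\le\delta+\frac1D.$$

By (b), $\delta$ is not noticeable. ∎

### C.4 Theorem 6

For (a), take $k=\lfloor(M-1)/2\rfloor$, $n=4$ and $\rho=(2\;4\;3)$, and forget the directions of the edges. Join $s$ to $(1,1)$ and $(1,2)$. Join $(k,\eta(1))$ to $(k,\eta(3))$, and $(k,\eta(2))$ to $(k,\eta(4))$.

If $a$ precedes $b$, this links strand 1 to strand 3 and strand 2 to strand 4. Otherwise it links 1 to 4 and 2 to 3. Either way we get two arms of $2k+1$ nodes, ending in $(1,3)$ and $(1,4)$. If $M$ is even, extend each arm by one node. Let $t$ end the arm through $(1,3)$. Then $l_t=(1,1)$ exactly when $a$ precedes $b$.

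Randomizing the labels, the edge order and the order within each edge yields exactly a random unoriented instance. Accept if the model outputs the label of $(1,1)$. A model of accuracy $p$ accepts each yes-instance with probability $p$, and each no-instance with probability at most $1-p$. Lemma 7 now gives (a).

For (b), take $k=M-1$, attach two disjoint copies of the ORD path to $s$, and let $t$ end the first copy. Randomize the labels and edge order. Accept if the output is a directed path of $G$ from $s$ to $t$ on which the first copy of $a$ precedes the first copy of $b$. This check has constant depth. It accepts a yes-instance whenever the model is correct, and it never accepts a no-instance. Lemma 7 applies again. ∎

## D Causal Models: Proof of Theorem 5

We use shrinking blocks and eliminate one layer per block, as Chen et al. (2024) do. The elimination step uses the Cauchy–Schwarz argument of Babai et al. (1992). Put $C=40\cdot2^LB$ and suppose, for a contradiction, that $M\ge C^{2^L}$.

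### D.1 The instances

Set $n_{L+1}=d_{L+1}=1$. For $j=L,\dots,1$, set $d_j=Cn_{j+1}$ and $n_j=d_jn_{j+1}$. Then $Cn_1=C^{2^L}\le M$. Take a tree with levels $W_1,\dots,W_{L+1}$, where $|W_j|=n_j$ and each vertex of $W_{j+1}$ has $d_j$ children in $W_j$.

Draw $y^0\in\mathbb Z_3^{W_1}$ and $y^j\in\{\pm1\}^{W_j}$, for $1\le j\le L$, uniformly and independently. Define $z^j\in\mathbb Z_3^{W_{j+1}}$ by

$$z^0=y^0,\qquad z^j_w=\sum_{v\text{ child of }w}y^j_vz^{j-1}_v.$$

Assign each vertex $w$ a word $P_w$ whose letters are permutations of $\mathbb Z_3$. For $w\in W_1$, it is the single letter "add $y^0_w$". For $w\in W_{j+1}$ with $j\ge1$, it is the concatenation, over the children $v$ of $w$, of

$$(\text{multiply by }y_v^j)\ P_v\ (\text{multiply by }y_v^j).$$

Since $y(yx+z)=x+yz$ for $y=\pm1$, the word $P_w$ acts by adding $z^j_w$. The root's word has at most $5n_1\le M-2$ letters. Pad it with identities to get $g_1,\dots,g_{M-2}$.

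Form a star with edges $s\to(1,i)$ and $(p,i)\to(p+1,g_p(i))$, for $i\in\mathbb Z_3$ and $p\le M-2$. Add $D-3$ fixed arms and fix the labels. For $t=(M-1,0)$ we have $l_t=(1,-z^L)$, so a correct prediction reveals $z^L$.

Arrange the tokens in blocks.

- Block 0 holds BOS, $Q$ if it comes first, the fixed edges, and the edges of the letters that use $y^0$.
- Block $j$, for $1\le j\le L$, holds the edges of the $2n_j$ letters that use $y^j$. It has $18n_j$ tokens.
- Block $L+1$ holds $Q$ if it comes last, and $r_1$. It has at most five tokens, all fixed.

For $j\le L$, the tokens of block $j$ depend only on $y^j$, and at most $36n_{j+1}$ positions follow that block.

### D.2 Eliminating layers

For $0\le j\le L$, let $\Pi_j$ list the partial sums

$$\sum_{p\text{ in blocks }0,\dots,j}\phi_\ell(h_i^{\ell-1},h_p^{\ell-1})$$

for all layers $\ell\le j$ and all positions $i$ after block $j$. Write $\Pi_j[\omega]$ for this list, viewed as a function of $y^{\le j}$, when $y^{>j}$ is fixed to $\omega$. Induction on layers gives the following fact.

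$(*)$ For $\ell\le j$, the suffix $\omega$ and the entries of $\Pi_j[\omega]$ up to layer $\ell$ determine the states $h^0,\dots,h^\ell$ at all positions after block $j$.

Let $\chi(x)=\exp(2\pi\mathrm{i}x/3)$.

**Claim.** *Let $0\le j\le L$ and $q=2^{L-j}$. For all suffixes $\omega_1,\dots,\omega_q$, all nonzero $\xi\in\mathbb Z_3^{W_{j+1}}$, and all complex functions $f$ with $|f|\le1$,*

$$\Big|\mathbb E_{y^{\le j}}\ \chi(\xi\cdot z^j)\,f(\Pi_j[\omega_1],\dots,\Pi_j[\omega_q])\Big|\le2^{-d_{j+1}}.$$

*Proof.* For $j=0$ the lists are empty and $z^0$ is uniform, so the expectation is zero.

For $j\ge1$, write $X=y^{<j}$ and $Y=y^j$. Let $A(X,Y)$ record, for each $r\le q$, the entries of $\Pi_j[\omega_r]$ for layers below $j$, together with the contribution of block $j$ alone to its layer-$j$ entries. Since $jq\le2^{L-1}$, the record $A$ takes at most $2^b$ values, where $b=18\cdot2^LBn_{j+1}$. It has two properties.

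1. *$A$ and $X$ determine every $\Pi_j[\omega_r]$.* By $(*)$, $A$ gives the states $h^{j-1}$ after block $j$. By causality, $X$ gives all states before block $j$. Together these give the missing contributions at layer $j$.

2. *For fixed $Y$, $A$ is a function of the lists $\Pi_{j-1}[Y,\omega_r]$.* These lists contain the contributions of the blocks before $j$ in the layers below $j$. By $(*)$, they also give the states $h^0,\dots,h^{j-1}$ from block $j$ onwards, and hence the contributions of block $j$ up to layer $j$.

By property 1, we can write $f=\sum_a f_a(X)\mathbf 1[A=a]$ with $|f_a|\le1$. Let $Y'$ be an independent copy of $Y$. For each $a$, Cauchy–Schwarz over $X$ gives

$$\Big|\mathbb E\,\chi(\xi\cdot z^j)f_a(X)\mathbf 1[A=a]\Big|^2\le\mathbb E_{Y,Y'}\Big|\mathbb E_X\,\chi(\xi'\cdot z^{j-1})\,\mathbf 1[A(X,Y)=A(X,Y')=a]\Big|,$$

where $\xi'_v=\xi_w(Y_v-Y'_v)$ for each child $v$ of $w$.

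Some $\xi_w$ is nonzero, and $\xi'=0$ requires $Y$ and $Y'$ to agree on all $d_j$ children of that $w$. This has probability $2^{-d_j}$. When $\xi'\ne0$, property 2 lets us apply the claim for $j-1$ to the $2q$ suffixes $(Y,\omega_r)$ and $(Y',\omega_r)$. The inner expectation then has modulus at most $2^{-d_j}$.

The right side is therefore at most $2^{1-d_j}$. Taking square roots and summing over $a$ gives the bound $2^{\,b+(1-d_j)/2}$. Finally,

$$b+\frac{1-d_j}2=\frac12-2^{L+1}Bn_{j+1}\le-n_{j+1}\le-d_{j+1}.$$

This proves the claim. ∎

For $j=L$ the suffix is empty. By $(*)$, $\Pi_L$ determines the prediction at $r_1$, and so it determines $z^L$. Taking $\xi=1$ and $f=\chi(-z^L)$ in the claim gives $1\le1/2$. This contradiction proves Theorem 5. ∎
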